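# Existence of Compositional Probability Measures: Unbounded Arity and the Exact Height Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chi proved that a countable composition system has a compositional probability measure, for every choice of observable measures, if the objects of each type have bounded height and bounded arity. We remove the arity hypothesis. For systems with finitely many nonterminal types we also determine exactly how fast the height may grow. Let $\varphi$ be nondecreasing. The requirement that objects with $n$ nodes have height at most $\varphi(n)$ guarantees existence, for all such systems and all observable measures, if and only if
$$\liminf_{k\to\infty}\frac1{k\log k}\sum_{j\ge0}2^{-j}\varphi(2^{k+j})=0 .$$
Thus height $o(\log n\log\log n)$ is enough, and height $c\log n\log\log n$ is not, for any $c>0$. Both existence results follow from one theorem that allows countably many types.

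## 1 Introduction

A sentence or a scene can be described as a tree, in which small constituents are bound into larger ones. The composition systems of Geman, Potter and Chi [6] formalize such descriptions; see also [2, 7]. Their rules may inspect the whole internal structure of the constituents, so they are much more expressive than context-free productions.

This freedom makes it harder to put a probability on the trees. One prescribes how often each label and each attribute value occurs. One then asks that, given the label and attribute of a composition, its constituents be distributed as independent objects conditioned to bind in that way. The unknown measure appears on both sides of this requirement, and there may be no solution. Since the prescribed frequencies come from data, one wants conditions on the rules under which a solution exists for all frequencies.

The basic result is due to Chi [3, Chapter 3, Proposition 4]. It gives existence for countable systems in which the objects of each type have bounded height and a bounded number of daughters. Chi's Proposition 5 allows unbounded height if there are finitely many nonterminal types, arity is bounded, and certain power series have open domains of convergence. We know of no later weakening of these hypotheses.

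We show that the arity hypothesis can be deleted from both propositions. We also replace bounded height by a weaker combinatorial condition. With finitely many nonterminal types, this condition lets an object with $n$ nodes have height $o(\log n\log\log n)$, and we characterize all nondecreasing height bounds that guarantee existence. With infinitely many types, we show that no unbounded height bound suffices by itself.

The fixed point argument for finite systems and the use of finite approximations follow Chi. We also use two standard tools, local convergence of random trees (see [1]) and the heavy paths of Sleator and Tarjan [8]. The series in our criterion converges exactly when $\sum\varphi(n)/n^2<\infty$. This is the condition of de Bruijn and Erdős [4] for nearly subadditive sequences, shown to be necessary in that setting by Füredi and Ruzsa [5], and one step of our proof is a dyadic summation of the same kind. Here convergence of the series is not enough, and the size of its tails decides the matter.

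Section 2 fixes the notation. Section 3 states the existence results, and §4 proves that the height condition is optimal. The main theorem is proved in the Appendix. We do not consider uniqueness or uncountable terminal sets.

## 2 Definitions and Notation

Definitions 1–3 follow [3, 6]. Logarithms are natural unless a base is shown.

**Convention.** For a set $S$, let $S^*$ be the set of finite non-empty strings over $S$. For a measure or numerical function $\mu$ on $S$ and $\alpha^*=\alpha_1\cdots\alpha_k$, put $\mu^*(\alpha^*)=\mu(\alpha_1)\cdots\mu(\alpha_k)$.

Trees are rooted and ordered, and every node has finitely many daughters. A *subtree* consists of a node and all its descendants. The *size* $|\omega|$ is the number of nodes of $\omega$. The root has depth 1, and the *height* $h(\omega)$ is the largest depth of a node. A finite tree without labels is called a *graph*.

**Definition 1.** Let $T$ and $N$ be disjoint countable sets of *terminals* and *labels*. Let $\Theta$ be the set of finite trees with leaves labeled in $T$ and other nodes labeled in $N$. Write $l(\alpha^*)$ for the tree with root label $l$ and daughter subtrees $\alpha^*$. A *composition system* assigns to each $l\in N$ a *binding function* $B_l$ on $\Theta^*$ and a non-empty set $\mathcal S_l$ of its values. The set $\Omega$ of *objects* is the smallest subset of $\Theta$ that contains $T$ and contains $l(\alpha^*)$ whenever $\alpha^*\in\Omega^*$ and $B_l(\alpha^*)\in\mathcal S_l$.

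**Definition 2.** The *type* of a terminal is the terminal itself. The type of an object $l(\alpha^*)$ is $(l,B_l(\alpha^*))$. Every pair $(l,b)$ with $b\in\mathcal S_l$ is assumed to occur. We write $\mathcal T$ for the set of types and $\Omega_t$ for the set of objects of type $t$. The string of leaves of $\omega$ is $Y(\omega)$, and the number of subtrees of $\omega$ of type $t$ is $f(t;\omega)$.

**Definition 3.** The *observable measures* are a probability $Q$ on $T\cup N$ and probabilities $Q_l$ on $\mathcal S_l$, all with full support. By setting $Q(l,b)=Q(l)Q_l(b)$, we regard them as one strictly positive probability $Q$ on $\mathcal T$.

The next three definitions are needed for our hypothesis.

**Definition 4.** Identify each object with the tree in which every node is marked by the type of its subtree. For a type-marked tree $\xi$, finite or not, let $[\xi]_d$ be the marked tree formed by its nodes of depth at most $d$. Let $\bar\Omega$ be the set of $\xi$ such that, for every $d$, some object $\omega$ has $[\omega]_d=[\xi]_d$. The infinite members of $\bar\Omega$ are the *infinite limits* of the system. A *ray* is an infinite sequence of nodes, each a daughter of the preceding one. It may start at any node.

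**Definition 5.** A *height bound* is a nondecreasing function $\varphi:\{1,2,\dots\}\to[1,\infty)$. Put
$$\Phi(k)=\sum_{j=0}^\infty 2^{-j}\varphi(2^{k+j})\in(0,\infty].$$
We call $\varphi$ *slow* if
$$\liminf_{k\to\infty}\frac{\Phi(k)}{k\log k}=0. \tag{2.1}$$

**Definition 6.** Let $J\subset\mathcal T\setminus T$. For an object $\omega$, define the graph $g_J(\omega)$ as follows. If the type of $\omega$ is not in $J$, it is a single node. Otherwise $\omega=l(\alpha_1\cdots\alpha_k)$, and $g_J(\omega)$ has daughter subtrees $g_J(\alpha_1),\dots,g_J(\alpha_k)$. We call $J$ *shallow* if it is finite and, for some slow $\varphi$,
$$h(g_J(\omega))\le\varphi(|g_J(\omega)|)\quad\text{for all }\omega\in\Omega .$$

**Remark 1.**

1. The finite members of $\bar\Omega$ are exactly the objects, as one sees by taking $d>h(\xi)$. Every infinite limit has a ray, by König's lemma.
2. If $\varphi(n)=o(\log n\log\log n)$, then $\varphi$ is slow. Indeed $\varphi(2^k)=o(k\log k)$, and $(k+j)\log(k+j)\le(1+j)^2k\log k$ for $k\ge3$.
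3. If $\varphi(n)\ge c\log n\log\log n$ for some $c>0$ and all large $n$, then $\varphi$ is not slow, because $\Phi(k)\ge\varphi(2^k)$.

## 3 Existence of Compositional Probability Distributions

**Definition 7** ([3, 6])**.** A probability $P$ on $\Omega$ is a *compositional probability measure* for $Q$ if $P=Q$ on $T$ and, for $t=(l,b)$ and $l(\alpha^*)\in\Omega_t$,
$$P(l(\alpha^*))=Q(t)\,\frac{P^*(\alpha^*)}{P^*(\{\beta^*\in\Omega^*:B_l(\beta^*)=b\})}. \tag{3.1}$$

The denominators must be positive for (3.1) to make sense, and finite for $P$ to have mass one. So $P$ is compositional exactly when $P(\Omega_t)=Q(t)$ for all $t$ and there are numbers $Z_t\in(0,\infty)$ with $P(l(\alpha^*))=Z_tP^*(\alpha^*)$ on $\Omega_t$. As observed in [3], this means that
$$P(\omega)=Q^*(Y(\omega))Z^{f(\omega)},\qquad Z^{f(\omega)}=\prod_{t\in\mathcal T\setminus T}Z_t^{f(t;\omega)}, \tag{3.2}$$
where $Z$ solves
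$$G_t(Z):=\sum_{\omega\in\Omega_t}Q^*(Y(\omega))Z^{f(\omega)}=Q(t),\qquad t\in\mathcal T\setminus T. \tag{3.3}$$

Our main result is the following. It places no restriction on arity.

**Theorem 1.** Suppose that every infinite limit of a composition system contains a ray whose types all belong to one shallow set. The set may depend on the limit. Then a compositional probability measure exists for every $Q$.

The proof is given in the Appendix. The first consequence contains Chi's Proposition 4.

**Corollary 1.** Let $J$ be the set of types $t$ with $\sup\{h(\omega):\omega\in\Omega_t\}=\infty$. If $J$ is shallow, then a compositional probability measure exists for every $Q$. In particular this holds if the objects of each type have bounded height.

*Proof.* Let $v$ be a node on a ray of an infinite limit $\xi$. Objects that agree with $\xi$ to increasing depths have arbitrarily tall subtrees at $v$, all of the type of $v$. Hence all types on the ray lie in $J$, and Theorem 1 applies. The empty set is shallow, which gives the last assertion. □

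For finitely many nonterminal types, Theorem 1 captures every height bound that guarantees existence.

**Theorem 2.** For a height bound $\varphi$, the following are equivalent.

1. $\varphi$ is slow.
2. Every composition system with $\mathcal T\setminus T$ finite and $h(\omega)\le\varphi(|\omega|)$ on $\Omega$ has a compositional probability measure for every $Q$.
3. Statement 2 holds for systems with one terminal and one nonterminal type.

If $\varphi(n)\ge c\log n\log\log n$ for some $c>0$ and all large $n$, then statement 3 fails even for systems of bounded arity.

Theorem 2 is proved in §4. Our estimates also remove the arity hypothesis from Chi's Proposition 5. The passage to the limit is essentially his.

**Proposition 1.** Fix $Q$. Suppose $\mathcal T\setminus T$ is finite and $\{Z>0:G_t(Z)<\infty\}$ is open for every $t\in\mathcal T\setminus T$. Then (3.3) has a solution.

*Proof.* Take the measures $P_n$ and vectors $Z_n=(Z_{n,t})$ of Lemma 3 in the Appendix. By (A.2), along a subsequence $Z_n$ converges to some $Z$ with positive finite coordinates. Then $P_n(\omega)\to Q^*(Y(\omega))Z^{f(\omega)}$ for every object, and Fatou's lemma gives $G_t(Z)\le Q(t)$. By openness there is $\lambda>1$ with $G_t(\lambda Z)<\infty$ for all $t$. Eventually $Z_n\le\lambda Z$, so dominated convergence gives $G_t(Z)=\lim P_n(\Omega_t)=Q(t)$. □

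**Example 1.** Suppose every composition has at least two daughters, and the heights of its daughters differ by at most a constant $r$. An object of height $h\geq 2$ then has two daughters of height at least $h-1-r$, so $h(\omega)=O(\log|\omega|)$. If there are finitely many nonterminal types, Theorem 2 gives existence for all $Q$, whatever further constraints the rules impose. Height and arity may both be unbounded. This class includes the two balanced binary systems of [3, Chapter 3, Example 1], which were treated there by computing the series (3.3). □

**Example 2.** Let the objects be $\omega_0=a$ and $\omega_n=S(\omega_{n-1},a,\dots,a)$, with $n$ added copies of $a$, all $\omega_n$ with $n\ge1$ having one type. The height is of order $\sqrt{|\omega|}$, so no slow bound holds. But $[\omega]_2$ determines $\omega$. There are therefore no infinite limits, and Theorem 1 still applies. □

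**Remark 2.** Under his two hypotheses, Chi also treats finite measures $Q$ of arbitrary mass [3, Chapter 3, Proposition 6]. The arity hypothesis cannot be deleted in that generality. If one type consists of all trees $S(a,\dots,a)$ and $Q(a)\ge1$, the denominator in (3.1) is infinite.

## 4 Optimality of the Height Condition

Our counterexamples alternate two operations. One joins copies of an object, which increases the size and lowers the probability. The other adds unary nodes, which raises the probability when $Z>1$ but uses up height. The next lemma says how to spend the available height.

**Lemma 1.** If $\varphi$ is not slow, there are integers $1=H_0\le H_1\le\cdots$ with $H_k\le\varphi(2^k)$ such that the numbers
$$u_k=\sum_{j\ge1}2^{-j}(H_{k+j}-H_{k+j-1})$$
are finite and $\liminf u_k/\log k>0$. If $\varphi(n)\ge c\log n\log\log n$ for large $n$, we can also have $H_k>H_{k-1}$ for all large $k$.

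*Proof.* For a nondecreasing sequence $A$, exchanging the order of summation gives
$$U_k(A):=\sum_{j\ge1}2^{-j}(A_{k+j}-A_{k+j-1})=\frac12\sum_{j\ge0}2^{-j}A_{k+j}-A_k, \tag{4.1}$$
where both sides may be infinite. Put $\chi_k=\varphi(2^k)-\varphi(1)$. It suffices to find a nondecreasing real sequence $A$ with $0\le A_k\le\chi_k$, $U_k(A)<\infty$ and $\liminf U_k(A)/\log k>0$. Indeed, $H_k=1+\lfloor A_k\rfloor$ then satisfies $|u_k-U_k(A)|\le1$ by (4.1).

*Case 1: $\Phi(0)=\infty$.* Then $U_0(\chi)=\infty$. Put
$$s_k=1+\sum_{i=1}^k\min\{1,\,2^{-i}(\chi_i-\chi_{i-1})\},$$
so that $s_k\to\infty$ and $1\le s_k\le k+1$. Define $A_0=0$ and
$$A_k-A_{k-1}=2^k\Big(\frac1{s_{k-1}}-\frac1{s_k}\Big)\le2^k(s_k-s_{k-1})\le\chi_k-\chi_{k-1}.$$
The series telescopes to $U_k(A)=2^k/s_k\ge2^k/(k+1)$.

*Case 2: $\Phi(0)<\infty$.* Since $\varphi$ is not slow, there is $c_1>0$ such that, for large $k$,
$$U_k(\chi)+\chi_k=\tfrac12\Phi(k)-\varphi(1)\ge3c_1k\log k .$$
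Call $j\ge1$ *good* if $\chi_j\ge c_1j\log j$, and set
$$A_k=\frac{\chi_k}2+\frac{c_1}2\sum_{j\le k,\ j\text{ good}}\log j .$$
If $j$ is the last good index up to $k$, the second term is at most $\frac{c_1}2j\log j\le\chi_k/2$. Hence $A_k\le\chi_k$, and $U_k(A)<\infty$ by (4.1).

If $k+1$ is good, then $U_k(A)\ge\frac{c_1}4\log(k+1)$. If $k+1$ is not good and $k$ is large, then $\chi_k\le\chi_{k+1}\le2c_1k\log k$, so $U_k(A)\ge\frac12U_k(\chi)\ge\frac{c_1}2k\log k$.

Under the hypothesis of the last assertion, there are $c_2>0$ and $k'\ge1$ with $\chi_k\ge c_2k\log k$ for $k>k'$. We may then use $A_k=c_2\sum_{k'<j\le k}\log j$ instead. Its increments eventually exceed 1. □

**Proof of Theorem 2.** Suppose $\varphi$ is slow, and consider a system as in statement 2. For $J=\mathcal T\setminus T$, the graph $g_J(\omega)$ is $\omega$ without its labels, so $J$ is shallow. Every ray has its types in $J$. Hence 1 implies 2 by Theorem 1. Clearly 2 implies 3.

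Now suppose $\varphi$ is not slow, and take $H_k,u_k$ from Lemma 1. The sequence $H$ is not eventually constant, so every $u_k$ is positive. Moreover,
$$u_{k+1}=2u_k-(H_{k+1}-H_k),\qquad 2^{-k}u_k=\sum_{i>k}2^{-i}(H_i-H_{i-1})\to0 .$$
Let $k_0=0$, and let $k_1<k_2<\cdots$ be the indices with $H_k>H_{k-1}$. Put $d_i=2^{k_i-k_{i-1}}$ and $L_i=H_{k_i}-H_{k_{i-1}}\ge1$. Then
$$u_{k_i}=d_iu_{k_{i-1}}-L_i. \tag{4.2}$$

Take $T=\{a\}$ and $N=\{S\}$. Starting from $x_0=a$, define
$$y_{i,1}=S(\underbrace{x_{i-1},\dots,x_{i-1}}_{d_i}),\qquad y_{i,j}=S(y_{i,j-1})\quad(2\le j\le L_i),\qquad x_i=y_{i,L_i}.$$
Let $B_S(\alpha^*)$ be 1 if $S(\alpha^*)$ is one of the $y_{i,j}$ and 0 otherwise, and let $\mathcal S_S=\{1\}$. The objects are $a$ and the $y_{i,j}$, and there is one nonterminal type. Since $y_{i,j}$ has $2^{k_i}$ leaves,
$$h(y_{i,j})=H_{k_{i-1}}+j\le H_{k_i}\le\varphi(2^{k_i})\le\varphi(|y_{i,j}|).$$

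For $R\ge2$, let $Q(a)=R^{-u_0}$ and $Q(S)=1-R^{-u_0}$. The system (3.3) is a single equation $G(Z)=Q(S)$, with $G$ nondecreasing. By (4.2) and induction, the term of $y_{i,j}$ in $G(R)$ is $R^{-u_{k_i}-(L_i-j)}$. Therefore
$$G(R)\le2\sum_{k\ge1}R^{-u_k}.$$
As $\liminf u_k/\log k>0$, this series converges for large $R$. As every $u_k$ is positive, it tends to 0 when $R\to\infty$, by dominated convergence. Meanwhile $Q(S)\to1$. Fix $R$ with $G(R)<Q(S)$. Then no $Z\le R$ is a solution.

Let $Z>R$. The object $x_i$ contains $2^{k_i-k_1}$ copies of $y_{1,1}$, so its term in $G(Z)$ is at least
$$R^{-u_{k_i}}(Z/R)^{2^{k_i-k_1}}.$$
This tends to infinity because $u_k=o(2^k)$. Hence $G(Z)=\infty$, there is no solution, and statement 3 fails.

If $H_k>H_{k-1}$ for all large $k$, then $d_i=2$ for all large $i$, so the arity is bounded. □

The last example shows that shallow sets must be required to be finite. With infinitely many types, no unbounded height bound guarantees existence.

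**Example 3.** Let $\varphi$ be any unbounded height bound, and choose $n_1\le n_2\le\cdots$ with $\varphi(n_i)\ge i+1$. Take $T=\{a\}$ and $N=\{S_1,S_2,\dots\}$, with one type for each label. Let $S_i$ bind two kinds of strings:

- an object labeled $S_{i+1}$ followed by $n_i$ copies of $a$;
- $n_i+2i+2$ copies of $a$.

An object of height $i+1\ge2$ has a node labeled $S_j$ with $j\ge i$, and hence at least $n_i$ nodes. Thus $h(\omega)\le\varphi(|\omega|)$.

Let $Q(a)=1/2$ and $Q(S_i)=2^{-i-1}$. If $P$ were compositional, the denominator in (3.1) for $S_i$ would be $2^{-n_i}Q(S_{i+1})(1+2^{-i})$. For $d\ge1$ this gives
$$P(h>d+1\mid S_i)=\frac{P(h>d\mid S_{i+1})}{1+2^{-i}} .$$
So $P(h>d\mid S_1)\ge\prod_{i\ge1}(1+2^{-i})^{-1}>0$ for all $d$. This is impossible, since objects are finite. □

## Appendix

We deduce Theorem 1 from a statement that holds for every composition system. Give $\bar\Omega$ the $\sigma$-field generated by the maps $\xi\mapsto[\xi]_d$.

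**Proposition 2.** For every composition system and every $Q$, there are numbers $Z_t\in[Q(t)^2/4,\infty)$, $t\in\mathcal T\setminus T$, and a probability $\bar P$ on $\bar\Omega$ with the following properties.

1. The type of the root has distribution $Q$.
2. $\bar P(\omega)=Q^*(Y(\omega))Z^{f(\omega)}$ for every object $\omega$.
3. Almost surely, no ray has all its types in one shallow set.

Under the hypothesis of Theorem 1, property 3 says that $\bar P$ is carried by $\Omega$. Properties 1 and 2 then give (3.3), which proves the theorem.

We obtain $\bar P$ as a limit of solutions on finite sets of objects. The following device replaces the arity hypothesis. It lowers the total mass below one, so that sums over strings of all lengths converge.

**Lemma 2.** Let $\mu$ be a measure of mass at most 1 on objects or on graphs, and let $0<\epsilon<1$. There is a measure $\mu'\le\mu$ of mass at most $1-\epsilon$ such that $\mu-\mu'$ has mass at most $\epsilon$, with the following property. If $\omega$ has daughter subtrees $\alpha^*$ and $\mu(\omega)\le c\,\mu^*(\alpha^*)$ for some $c\geq 0$, then $\mu'(\omega)\le c\,(\mu')^*(\alpha^*)$.

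*Proof.* If $\mu$ has mass at most $1-\epsilon$, take $\mu'=\mu$. Otherwise let $H$ be the least integer with $\mu(h\le H)>1-\epsilon$. Put $\mu'=\mu$ on $\{h<H\}$ and $\mu'=0$ on $\{h>H\}$. On $\{h=H\}$, multiply $\mu$ by the constant in $[0,1)$ that makes the total mass $1-\epsilon$. If $\mu'(\omega)>0$, the daughters of $\omega$ have height less than $H$, so their masses are unchanged. □

Choose finite sets $\Omega^{(1)}\subset\Omega^{(2)}\subset\cdots$, each closed under taking subtrees, whose union is $\Omega$.

**Lemma 3.** There are measures $P_n$ carried by $\Omega^{(n)}$ such that $P_n(\Omega_t)=Q(t)$ for each type $t$ occurring in $\Omega^{(n)}$. For each such $t\notin T$ there is a number $Z_{n,t}$ with
$$P_n(l(\alpha^*))=Z_{n,t}P_n^*(\alpha^*),\qquad l(\alpha^*)\in\Omega_t\cap\Omega^{(n)}, \tag{A.1}$$
and
$$Q(t)^2/4\le Z_{n,t}\le C_t, \tag{A.2}$$
where $C_t<\infty$ does not depend on $n$.

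*Proof.* Existence is the finite case of Chi's fixed point argument. Let $M$ be the number of objects in $\Omega^{(n)}$. Define $D$ on $\Omega^{(n)}$ by $D=Q$ on terminals and $D(l(\alpha^*))=Q(t)D^*(\alpha^*)/M$ on $\Omega_t$. Then $0<D\le1$. On the box $\{x\in\mathbf R^{\Omega^{(n)}}:D\le x\le1\}$, define $Fx=Q$ on terminals and
$$(Fx)(l(\alpha^*))=Q(t)\,\frac{x^*(\alpha^*)}{\sum_{l(\beta^*)\in\Omega_t\cap\Omega^{(n)}}x^*(\beta^*)},\qquad l(\alpha^*)\in\Omega_t\cap\Omega^{(n)} .$$
The denominator lies in $(0,M]$ and is at least the numerator. So $F$ maps the box continuously into itself. Brouwer's theorem gives a fixed point $P_n$, which has the required masses and satisfies (A.1).

For the lower bound, apply Lemma 2 to $P_n$ with $\epsilon=Q(t)/2$. An object of type $t$ is determined by its string of daughters, so
$$\frac{Q(t)}2\le P_n'(\Omega_t)\le Z_{n,t}\sum_{k\ge1}(1-\epsilon)^k\le\frac{2Z_{n,t}}{Q(t)} .$$
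It follows that every $\omega\in\Omega^{(n)}$ satisfies
$$P_n(\omega)\ge\kappa(\omega):=Q^*(Y(\omega))\prod_{s\in\mathcal T\setminus T}\big(Q(s)^2/4\big)^{f(s;\omega)}>0 .$$
For the upper bound, fix an object $l(\alpha^*)$ of type $t$ in the first $\Omega^{(n)}$ in which $t$ occurs. By (A.1) we may take $C_t=1/\kappa^*(\alpha^*)$. □

In particular, for all $n$, all types $t$ and all $l(\alpha^*)\in\Omega_t$,
$$P_n(\Omega_t)\le Q(t),\qquad P_n(l(\alpha^*))\le C_tP_n^*(\alpha^*). \tag{A.3}$$

**Lemma 4.** For every $d\ge1$ and $\epsilon>0$ there is a finite set $\mathcal F$ of marked trees with $P_n([\omega]_d\notin\mathcal F)\le\epsilon$ for all $n$.

*Proof.* For $d=1$ this follows from $P_n(\Omega_t)\le Q(t)$. Assume it for $d$, and let $0<\epsilon<1$. Choose a finite $I\subset\mathcal T$ with $Q(\mathcal T\setminus I)\le\epsilon$. Put $C=1+\sum_{t\in I\setminus T}C_t$, and choose $k\geq1$ with $C\sum_{j>k}(1-\epsilon)^j\le\epsilon$. By Lemma 2 and (A.3), the objects with type in $I$ and more than $k$ daughters have $P_n$-mass at most $2\epsilon$.

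Take $\mathcal F$ for depth $d$ and tolerance $\epsilon/(Ck^2)$. Consider the objects with type in $I$ and at most $k$ daughters, some daughter $\alpha$ having $[\alpha]_d\notin\mathcal F$. By (A.3), their mass is at most $C\sum_{j\le k}j\,\epsilon/(Ck^2)\le\epsilon$.

Thus, outside a set of mass at most $4\epsilon$, the tree $[\omega]_{d+1}$ lies in a finite set that does not depend on $n$. □

It remains to control the height. Fix $C\ge1$ and $0<\rho<1$. Let $\mathcal M(C,\rho)$ be the set of measures $p$ on graphs that have mass at most $\rho$ and satisfy
$$p(g)\le C\,p(g_1)\cdots p(g_k) \tag{A.4}$$
whenever $g$ has daughter subtrees $g_1,\dots,g_k$, $k\ge1$. Put
$$\rho_1=\frac{1+\rho}2,\qquad E=\frac C{(1-\rho_1)^2}\ge4 .$$
The *size of a node* is the size of its subtree. The *heavy daughter* of a node is its leftmost daughter of largest size.

The next lemma is the source of the factor $k\log k$ in (2.1). A large graph must use constituents from many ranges of size, and these ranges share a total mass of at most one.

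**Lemma 5.** There is $m_0=m_0(\rho)$ such that, for all $p\in\mathcal M(C,\rho)$, all integers $m\ge m_0$ and all real $H\in[1,m^2]$,
$$p\big(|g|\ge2^m,\ h(g)\le H\big)\le E^H e^{-(m\log m)/4}.$$

*Proof.* Let $g$ be a graph in this event. Follow heavy daughters from the root to a leaf. Say this path has $L+1\le H$ nodes. The subtrees at the other daughters of its nodes are the *side trees*. List them as $\sigma_1,\dots,\sigma_K$, taking the nodes of the path from the bottom up and the daughters of each node from left to right.

The graph $g$ is determined by $L$, this list, and $2L$ nonnegative integers with sum $K$. These integers count the side trees to the left and right of the path at each of its non-leaf nodes. By (A.4),
$$p(g)\le C^L\prod_{i=1}^Kp(\sigma_i). \tag{A.5}$$

Put $s_i=L+1+|\sigma_1|+\dots+|\sigma_i|$. Then $s_0\le m^2$ and $s_K=|g|\ge2^m$. The tree $\sigma_i$ is no larger than the subtree of its heavy sister, which consists of path nodes and earlier side trees. Hence
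$$|\sigma_i|\le s_{i-1},\qquad s_i\le2s_{i-1}. \tag{A.6}$$

Let $r=\lceil m/3\rceil$. For large $m$ we can fix a set $\Lambda$ of $r$ consecutive integers $j$ with $1+\log_2m<j\le m/2$. For these $j$ we have $s_0<4^{j-1}$ and $4^j\le s_K$. Define
$$W_j=\{\sigma:\ 4^j/(2m^2)\le|\sigma|<4^j\},\qquad j\in\Lambda .$$
Let $i(j)$ be the first index with $s_i\ge4^j$. For $j\in\Lambda$, (A.6) gives $s_{i(j-1)}<2\cdot4^{j-1}$. So the side trees with $i(j-1)<i\le i(j)$ have total size greater than $4^j/2$, and by (A.6) each has size less than $4^j$. If $K\le m^2$, one of them lies in $W_j$. In that case the list has a subsequence of length $r$ with one term from each $W_j$, in increasing order of $j$.

A graph belongs to at most $1+\log_4(2m^2)\le2\log_2m$ of the sets $W_j$. Hence $\sum_jp(W_j)\le2\log_2m$, and the inequality of arithmetic and geometric means gives
$$\prod_{j\in\Lambda}p(W_j)\le\Big(\frac{2\log_2m}r\Big)^r .$$

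Let $\Sigma_K$ be the sum of $\prod_ip(\sigma_i)$ over all lists of length $K$ that arise from graphs in the event. If $K\le m^2$, we choose the positions of the subsequence and obtain
$$\Sigma_K\le\binom Kr\rho^{K-r}\Big(\frac{2\log_2m}r\Big)^r\le\rho_1^K\Big(\frac{2\log_2m}{(\rho_1-\rho)r}\Big)^r .$$
The second step uses $\binom Kr\rho^{K-r}(\rho_1-\rho)^r\le\rho_1^K$. The logarithm of the last factor is $-(\frac13+o(1))m\log m$. If $K>m^2$, then $\Sigma_K\le\rho^K\le\rho_1^K(\rho/\rho_1)^{m^2}$. So for $m\ge m_0(\rho)$ and all $K$,
$$\Sigma_K\le\rho_1^K e^{-(m\log m)/4}.$$

The sum of $\rho_1^K$ over all choices of the $2L$ integers is $(1-\rho_1)^{-2L}$. By (A.5), the event therefore has mass at most
$$e^{-(m\log m)/4}\sum_{0\le L\le H-1}E^L\le E^He^{-(m\log m)/4}. \qquad\square$$

Next we pass from one range of sizes to all larger ones.

**Lemma 6.** Let $\varphi$ be slow. There is $\eta=\eta(C,\rho,\varphi)>0$ such that every $p\in\mathcal M(C,\rho)$ carried by $\{g:h(g)\le\varphi(|g|)\}$ satisfies
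$$\sum_gp(g)e^{\eta|g|/2}\le1 .$$

*Proof.* Put $y=12E$ and $\delta=1/(80\log y)$. By (2.1) there are arbitrarily large $k$ with $\Phi(k)\le\delta k\log k$. We fix one, large in terms of $C$ and $\rho$ only, and set
$$m=\lceil k/2\rceil,\qquad\eta=\frac{k\log k}{20\cdot2^k}\le1 .$$

*Step 1: graphs of size at most $2^k$.* We have $\varphi(2^k)\le\delta k\log k\le m^2$. Lemma 5 with $H=\varphi(2^k)$ gives, for large $k$,
$$p(2^m\le|g|\le2^k)\le\exp\Big(\frac{k\log k}{80}-\frac{m\log m}4\Big)\le e^{-(k\log k)/10}.$$
Since $\eta2^m\to0$ as $k\to\infty$, we may assume that
$$\sum_{|g|\le2^k}p(g)e^{\eta|g|}\le\rho\,e^{\eta2^m}+e^{-(k\log k)/20}\le\rho_1. \tag{A.7}$$

*Step 2: counting large nodes.* Let $\nu(g)$ be the number of nodes of $g$ of size greater than $2^k$. Suppose $p(g)>0$. By (A.4), every subtree of $g$ has positive mass, and so obeys the height bound.

Join every non-leaf node to its heavy daughter. This partitions the nodes of $g$ into downward paths. The top of each path is the root or has less than half the size of its parent. Consequently, tops with sizes in the same interval $(2^{j-1},2^j]$ have disjoint subtrees. There are at most $2^{1-j}|g|$ such tops, and each of their paths has at most $\varphi(2^j)$ nodes. Every node counted by $\nu(g)$ lies on such a path with $j>k$. Therefore
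$$\nu(g)\le|g|\sum_{j>k}2^{1-j}\varphi(2^j)\le2^{1-k}\Phi(k)|g|\le40\delta\eta|g|,$$
that is,
$$y^{\nu(g)}\le e^{\eta|g|/2}. \tag{A.8}$$

*Step 3: all graphs.* Put $q(g)=p(g)e^{\eta|g|}y^{-\nu(g)}$. If $|g|>2^k$ and the $g_i$ are its daughter subtrees, then $\nu(g)=1+\sum_i\nu(g_i)$. So (A.4) and $e^\eta\le3$ give
$$q(g)\le\frac{3C}y\prod_iq(g_i)=\frac{(1-\rho_1)^2}4\prod_iq(g_i).$$
Let $\rho_2=(1+\rho_1)/2$. We claim that $q(h\le d)\le\rho_2$ for all $d$. This is trivial for $d=0$. If it holds for $d$, then by (A.7),
$$q(h\le d+1)\le\rho_1+\frac{(1-\rho_1)^2}4\sum_{i\ge1}\rho_2^i\le\rho_1+\frac{1-\rho_1}2=\rho_2 .$$
Hence $q$ has mass at most 1. By (A.8), $q(g)\ge p(g)e^{\eta|g|/2}$, and the lemma follows. □

**Proof of Proposition 2.** The sets $\mathcal A_d=\{[\omega]_d:\omega\in\Omega\}$ are countable. By (A.2) and a diagonal argument, we may pass to a subsequence along which $Z_{n,t}\to Z_t\in[Q(t)^2/4,C_t]$ for every $t\in\mathcal T\setminus T$, and
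$$P_n([\omega]_d=\theta)\to\pi_d(\theta)\quad\text{for all } d \text{ and all }\theta\in\mathcal A_d .$$
Every type eventually occurs in $\Omega^{(n)}$, so $P_n(\Omega)\to1$. By Lemma 4, each $\pi_d$ is a probability and the convergence holds in $\ell^1(\mathcal A_d)$. In particular the $\pi_d$ are consistent under truncation. Members of $\bar\Omega$ correspond exactly to consistent sequences in $\prod_d\mathcal A_d$. Kolmogorov's extension theorem therefore gives a probability $\bar P$ on $\bar\Omega$ under which $[\xi]_d$ has law $\pi_d$.

Property 1 holds because $\pi_1=Q$. If $\omega$ is an object and $d>h(\omega)$, then $\omega$ is the only $\xi\in\bar\Omega$ with $[\xi]_d=\omega$. So $\bar P(\omega)=\lim P_n(\omega)$, and (A.1) gives property 2.

For property 3, fix a shallow set $J$ with slow bound $\varphi$. Let $p_n$ be the image of $P_n$ under $g_J$. Suppose $g$ has daughter subtrees $g_1,\dots,g_k$. An object with $g_J(\omega)=g$ has its type in $J$ and has $k$ daughters $\alpha_i$, with $g_J(\alpha_i)=g_i$. Summing (A.3) over these objects shows that $p_n$ satisfies (A.4) with $C=1+\sum_{t\in J}C_t$.

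Given $0<\epsilon<1$, Lemma 2 yields $p_n'\in\mathcal M(C,1-\epsilon)$, and Lemma 6 applies to $p_n'$. Since $|g|\ge h(g)$, we get $p_n(h\ge s)\le\epsilon+e^{-\eta s/2}$, with $\eta>0$ independent of $n$ and $s$. As $\epsilon$ is arbitrary,
$$\gamma(s):=\sup_nP_n\big(h(g_J(\omega))\ge s\big)\to0\quad\text{as }s\to\infty. \tag{A.9}$$

Now fix $d$, a tree $\theta\in\mathcal A_d$, and a node $v$ of $\theta$ at depth $d$. Let $\mathcal E_s$ be the event that $[\xi]_d=\theta$ and that some downward path of $s$ nodes, starting at $v$, has all its types in $J$. For an object in $\mathcal E_s$, the subtree $\alpha$ at $v$ has $h(g_J(\alpha))\ge s$.

The tree $\theta$ specifies the type and the number of daughters of each of the $d-1$ proper ancestors of $v$. Apply (A.3) at these ancestors, and sum over their other daughter subtrees, each of which contributes a factor at most 1. This gives
$$P_n(\mathcal E_s)\le c\,\gamma(s),$$
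where $c$ is the product of the constants $C_t$ over the ancestors. The event $\mathcal E_s$ is determined by $[\xi]_{d+s}$, so the same bound holds for $\bar P$. By (A.9), $\bar P(\bigcap_s\mathcal E_s)=0$.

A tree with a ray whose types lie in a shallow set belongs to $\bigcap_s\mathcal E_s$ for some choice of $J$, $d$, $\theta$ and $v$. Shallow sets are finite, so there are only countably many choices. This proves property 3, and with it Proposition 2 and Theorem 1. □
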